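# A square-root law for $\mathcal H_2$-optimal model reduction of symmetric linear systems with randomly perturbed quadratic outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar linear system, optimizing the poles of a reduced model can double the convergence rate available with prescribed poles. We ask how much of this gain survives when the output is quadratic. We consider systems with $m$ inputs, $p$ outputs, and a symmetric state matrix whose spectrum lies in a fixed negative interval with Zolotarev rate $\rho$. We prove three results. First, for all output matrices, the optimal order-$r$ $\mathcal H_2$ errors are bounded in geometric mean, up to a polynomial factor, by $\rho^{\tau(r)}$, where $\tau(r)=r/m+\sqrt{2r/(mp)}$. Second, both terms of this exponent are sharp for typical outputs. Suppose that the least singular value of a certain block Krylov matrix is at least inverse polynomial in $r$, and that the output matrices receive a Gaussian perturbation of inverse polynomial size. Then, for large $r$, the optimal error equals $\rho^{\tau(r)+O(r^{1/3}\log^{2/3}r)}$ with probability at least $1-4e^{-r}$. Third, under the same assumptions, global optimization saves $(1+o(1))\sqrt{2mr/p}$ states over one-step interpolation at Zolotarev points, with high probability. The constants do not depend on the full-order dimension.

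## 1. Introduction

Many quantities of interest in simulation, such as energies, variances and mean squared displacements, are quadratic functions of a state that evolves linearly. They lead to *linear quadratic-output* (LQO) systems

$$
\mathcal G:\quad \dot x=Ax+Bu,\quad x(0)=0,\qquad y_o=(Cx)_o+x^{\mathsf T}M_ox,\quad o=1,\dots,p. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is asymptotically stable, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, and each $M_o$ is real symmetric. Model reduction replaces $\mathcal G$ by a stable real system $\widetilde{\mathcal G}$ of the same form, with matrices $\widetilde A,\widetilde B,\widetilde C,\widetilde M_o$ and order $r\ll n$. The best accuracy that any method can reach in the $\mathcal H_2$ norm is

$$
e_r=\inf\big\{\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}:\ \widetilde{\mathcal G}\text{ is stable and has order at most }r\big\}.
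$$

Benner, Goyal and Pontes Duff [4] introduced this norm, together with a balanced truncation method and error expressions for it. Moment matching for quadratic outputs, including the number of moments matched by two-sided Krylov methods, is studied in [21]. Gramian-based optimality conditions appear in [18], Riemannian optimization in [22], and an extension to bilinear dynamics in [7].

Reiter, Gosea, Pontes Duff and Gugercin [17] extended the interpolatory optimality theory for linear systems [9, 12] to (1.1). Their conditions fall into two groups. Lagrange conditions make the output matrices optimal for a given pair $(\widetilde A,\widetilde B)$. *Mixed-multipoint* conditions express stationarity with respect to that pair. The first group can be enforced in one step, whereas the second calls for an iteration, LQO-IRKA.

We ask how much accuracy is gained by optimizing $(\widetilde A,\widetilde B)$. For linear outputs there is a classical answer. Let $A$ be symmetric with spectrum in $[-\beta,-\alpha]$, and let $m=p=1$. Poles prescribed at Zolotarev points give an error $O(\rho^r)$, where $\rho<1$ depends only on $\beta/\alpha$; compare [3]. Free poles improve the exponent from $r$ to $2r$ in geometric mean. This is the phenomenon behind the proofs of Gonchar's conjecture by Parfenov [13] and Prokhorov [14]; see [16] for a survey and [15] for recent product asymptotics. Since the conditions of [17] again involve Hermite interpolation at mirrored poles, one might expect the same doubling for (1.1).

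We show that, for symmetric dynamics, sufficiently rich inputs and typical outputs, the exponent is instead

$$
\tau(r)=\frac rm+\sqrt{\frac{2r}{mp}}, \tag{1.2}
$$

up to a smaller remainder. For $m=p=1$, the exponent $2r$ becomes $r+\sqrt{2r}$.

The closest antecedent of the square root is due to Townsend and Wilber [20]. They bound the singular values of the solution of a Sylvester equation whose right-hand side has geometrically decaying singular values, and give a constructed example of near-sharpness. Our geometric mean bound combines their count along antidiagonals with Parfenov's product argument. That combination gives no lower bound on $e_r$, and it does not give the exponent (1.2) at any specified order. Supplying both is the main work of this paper. We know of no earlier two-sided decay law for $e_r$.

Section 2 relates $e_r$ to the singular values of a structured matrix. Section 3 proves the geometric mean bound (Theorem 3.1) and the sharp law for randomly perturbed outputs under a quantitative controllability assumption (Theorem 3.3). Section 4 converts the law into a count of saved states. Section 5 verifies the controllability assumption for a diffusion chain, and Section 6 concludes. The probabilistic estimates are proved in the appendices.

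## 2. Mathematical background and preliminaries

We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values. Coordinate vectors are denoted by $\mathbf e_a$.

### 2.1. An operator representation of the $\mathcal H_2$ error

Define $R:L^2(0,\infty;\mathbb R^m)\to\mathbb R^n$ by $Ru=\int_0^\infty e^{At}Bu(t)\,dt$, and define $\widetilde R$ in the same way. The Volterra kernels of (1.1) are the integral kernels of $CR$ and $R^*M_oR$. The norm of [4, 17] is therefore given by

$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}^2=\|CR-\widetilde C\widetilde R\|_F^2+\sum_{o=1}^p\|R^*M_oR-\widetilde R^*\widetilde M_o\widetilde R\|_F^2. \tag{2.1}
$$

We collect the outputs in the finite-rank map

$$
Lx=(Cx,\ R^*M_1x,\ \dots,\ R^*M_px).
$$

The following comparison is the usual unfolding estimate for tensors [5].

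**Lemma 2.1.** *Fix a stable pair $(\widetilde A,\widetilde B)$, and let $Q$ be the orthogonal projector onto $\ker\widetilde R$. Every choice of reduced output matrices has error at least $\|LRQ\|_F$. The choice*

$$
\widetilde C=C\widetilde V,\qquad \widetilde M_o=\widetilde V^{\mathsf T}M_o\widetilde V,\qquad \widetilde V=R\widetilde R^\dagger \tag{2.2}
$$

*has error at most $\sqrt2\,\|LRQ\|_F$.*

*Proof.* Multiplying each operator in (2.1) on the right by $Q$ gives the lower bound. For (2.2) we have $\widetilde V\widetilde R=R\Pi$, where $\Pi=I-Q$. The linear error is thus $CRQ$. For the self-adjoint operator $Y=R^*M_oR$,

$$
\|Y-\Pi Y\Pi\|_F^2=\|YQ\|_F^2+\|QY\Pi\|_F^2\le2\|YQ\|_F^2.\qquad\square
$$

### 2.2. The optimal error and a Hankel operator

Let $l_k$ be the Laguerre function with Laplace transform $\sqrt2(1-z)^k/(1+z)^{k+1}$. These functions form an orthonormal basis of $L^2(0,\infty)$. Define the shift $S$ by $S(l_k\xi)=l_{k+1}\xi$ for $\xi\in\mathbb R^m$, and put

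$$
F=(I+A)(I-A)^{-1},\qquad B_0=\sqrt2(I-A)^{-1}B.
$$

Then $R(l_k\xi)=F^kB_0\xi$ and $RS=FR$. The map $(A,B)\mapsto(F,B_0)$ is a bijection from stable continuous-time pairs to stable discrete-time pairs. In the Laguerre basis,

$$
Hu=(LF^kRu)_{k\ge0}
$$

is a bounded block Hankel operator of finite rank.

We use the Adamjan–Arov–Kreĭn theorem in its matrix form [1, 8]. It states that a bounded real block Hankel operator $H$ of finite rank is at distance exactly $\sigma_{r+1}(H)$ from some real block Hankel operator of rank at most $r$. For related lower bounds in scalar $H^2$ approximation, see [2].

**Theorem 2.2.** *For every stable system (1.1) and all integers $r\ge0$ and $N\ge1$,*

$$
e_r\le\sqrt{2m}\,\sigma_{r+1}(H),\qquad \sigma_{r+1}(H)^2\le Ne_r^2+\sum_{k\ge N}\|LF^kR\|_F^2. \tag{2.3}
$$

*Proof.* Let $\mathcal N$ be the kernel of an optimal Hankel approximant of rank at most $r$. This subspace is $S$-invariant, has codimension $r'\le r$, and satisfies $\|H|_{\mathcal N}\|\le\sigma_{r+1}(H)$.

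Let $J$ be an isometry from $\mathbb R^{r'}$ onto $\mathcal N^\perp$. Set $\widetilde F=J^*SJ$ and $\widetilde B_0\xi=J^*(l_0\xi)$. Invariance gives $J^*S=\widetilde FJ^*$. Since $(S^*)^k\to0$ strongly, $\widetilde F$ has spectral radius less than one. The corresponding continuous-time pair has $\widetilde R=J^*$, and hence $\ker\widetilde R=\mathcal N$.

The subspace $S\mathcal N$ has codimension $r'+m$. Thus $\mathcal N\ominus S\mathcal N$ has an orthonormal basis $w_1,\dots,w_m$. By the Wold decomposition, the vectors $S^kw_a$ form an orthonormal basis of $\mathcal N$. Therefore

$$
\|LRQ\|_F^2=\sum_{a=1}^m\sum_{k\ge0}\|LF^kRw_a\|^2=\sum_{a=1}^m\|Hw_a\|^2\le m\,\sigma_{r+1}(H)^2.
$$

Lemma 2.1 gives the first inequality.

Conversely, take a model of order at most $r$ with error $e$. Its kernel $\ker\widetilde R$ is $S$-invariant and has codimension at most $r$. For a unit vector $u$ in this kernel, Lemma 2.1 gives $\|LF^kRu\|=\|LRS^ku\|\le e$. Use this bound for the first $N$ terms of $\|Hu\|^2$, apply the min–max principle, and take the infimum over models. $\square$

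### 2.3. Chebyshev coordinates for symmetric dynamics

For the rest of the paper we assume that

$$
A=A^{\mathsf T},\qquad \operatorname{spec}(A)\subset[-\beta,-\alpha],\qquad 0<\alpha<\beta,\qquad \|B\|\le1. \tag{2.4}
$$

The constants $c$ and $r_0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,m,p$.

Let $K,K'$ be the complete elliptic integrals, and $\operatorname{dn}$ the Jacobi function, for the modulus $(1-\alpha^2/\beta^2)^{1/2}$. Define $\rho$ and $\psi$ by

$$
\rho=e^{-\pi K'/K},\qquad \psi\big(\beta\operatorname{dn}(K\theta/\pi)\big)=\cos\theta.
$$

Then $\psi$ is the classical conformal map from the right half-plane onto the ellipse $\{\cos\theta:|\operatorname{Im}\theta|<\log(1/\rho)\}$. It maps $[\alpha,\beta]$ onto $[-1,1]$. Put $\Psi=\psi(-A)$.

Let $\phi_0=1$ and $\phi_i(\cos\theta)=\sqrt2\cos i\theta$ for $i\ge1$. These polynomials are orthonormal for the integral $\int f=\pi^{-1}\int_0^\pi f(\cos\theta)\,d\theta$. We identify a polynomial with its coefficients in this basis. The spaces of scalar and $\mathbb R^m$-valued polynomials of degree less than $k$ are denoted by $\mathcal P_k$ and $\mathcal P_k^m$. For $q=\sum_i\phi_iq_i$ with $q_i\in\mathbb R^m$, set

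$$
Vq=\sum_i\phi_i(\Psi)B_0q_i .
$$

Note that $V(fq)=f(\Psi)Vq$ for every scalar polynomial $f$.

We now define an infinite matrix $X$, and assign a *level* to each of its rows and columns. The columns correspond to the polynomials $\phi_i\mathbf e_b$ and have level $i$. The rows are the functionals

$$
\begin{aligned}
q&\mapsto \mathbf e_o^{\mathsf T}C\,V(\phi_kq) &&\text{(linear rows, of level }k),\\
q&\mapsto \big(V(\phi_j\mathbf e_a)\big)^{\mathsf T}M_o\,V(\phi_kq) &&\text{(quadratic rows, of level }j+k),
\end{aligned} \tag{2.5}
$$

where $1\le o\le p$, $1\le a\le m$ and $j,k\ge0$. Let $D_1$ and $D$ be the diagonal matrices with entries $\rho^{\text{level}}$, indexed by the rows and by the columns respectively.

**Lemma 2.3.** *Uniformly in $j$, we have $\sigma_j(R)\asymp\sigma_j(VD)$ and $\sigma_j(H)\asymp\sigma_j(D_1XD)$.*

*Proof.* We use an Erokhin basis [6]. Put $\zeta(z)=(1-z)/(1+z)$. The ellipse has analytic boundary, so $\psi\circ\zeta^{-1}$ extends conformally across the unit circle. The Hardy norm of the disc is therefore equivalent to the $L^2(d\theta)$ norm on the curve $\cos(\theta+\mathrm i\log(1/\rho))$, $0\le\theta\le2\pi$.

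On this curve the functions $\rho^i\phi_i$ are orthogonal, with mean squares between $1/2$ and $1$. Their span is dense in the transplanted Hardy space by Runge's theorem. Hence the identity

$$
\sum_kf_k\,\zeta(z)^k=\sum_i(Uf)_i\,\rho^i\phi_i(\psi(z))
$$

defines an isomorphism $U$ of $\ell^2$ that depends only on $\alpha$ and $\beta$. Evaluating at $-A$ gives $\sum_kf_kF^k=\sum_i(Uf)_i\rho^i\phi_i(\Psi)$. In particular $R=VDU$, with $U$ acting componentwise.

Substitute these identities into $\langle Hu,v\rangle=\sum_k\langle LF^kRu,v_k\rangle$. The result is $H=U_1^*D_1XDU$, where $U_1$ is a direct sum of copies of $U$ for the linear rows and of $U\otimes U$ for the quadratic rows. $\square$

Let $X[s,\ell]$ denote the submatrix with row levels less than $s$ and column levels less than $\ell$. It has

$$
ps+\tfrac12mp\,s(s+1)\ \text{ rows}\qquad\text{and}\qquad m\ell\ \text{ columns}. \tag{2.6}
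$$

Setting both counts equal to $r$ gives $s+\ell=\tau(r)+O(1)$. This is the origin of (1.2).

## 3. The square-root law

### 3.1. A bound for all output matrices

**Theorem 3.1.** *Assume (2.4) and $\|C\|,\|M_o\|\le1$. For every $r\ge1$,*

$$
\Big(\prod_{j=0}^{r-1}\frac{e_j}{\rho^{\tau(j)}}\Big)^{1/r}\le c\,r^2. \tag{3.1}
$$

*Proof.* The entries of $X$ are $O(1)$, and there are $O(1+d)$ rows of level $d$. Divide each row of level $d$ by $(1+d)^2$ and each column of level $i$ by $1+i$. The resulting matrix $X'$ has $\|X'\|_F=O(1)$.

We then have $D_1XD=D_1'X'D'$, where $D_1'$ and $D'$ are diagonal with entries $(1+d)^2\rho^d$ and $(1+i)\rho^i$. By (2.6),

$$
\sigma_{j+1}(D_1')\lesssim(1+j)\rho^{\sqrt{2j/(mp)}},\qquad \sigma_{j+1}(D')\lesssim(1+j)\rho^{j/m}.
$$

Apply Horn's inequality $\prod_{j\le r}\sigma_j(YZ)\le\prod_{j\le r}\sigma_j(Y)\sigma_j(Z)$, followed by Lemma 2.3 and (2.3). $\square$

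**Remark 3.2.** Special outputs do better. Suppose that every $M_o$ commutes with $A$, as for the energy $\|x\|^2$. The product $\phi_j\phi_k$ is a bounded combination of $\phi_{j+k}$ and $\phi_{|j-k|}$. Hence $X=YX^0$, where $X^0$ keeps only the linear rows and the quadratic rows with $j=0$.

The matrix $X^0$ has $p(m+1)$ rows per level, and a column of $D_1Y$ of level $d$ has norm $O((1+d)^{1/2}\rho^d)$. The same proof then gives (3.1) with $r^4$ in place of $r^2$ and $j/m+j/(p(m+1))$ in place of $\tau(j)$. If also $C=0$, the exponent is $j/m+j/(mp)$, which is $2j$ for $m=p=1$. A lower bound matching Theorem 3.1 must therefore exclude special outputs.

### 3.2. Sharp asymptotics for perturbed outputs

Fix arbitrary matrices $C^0$ and $M_o^0=(M_o^0)^{\mathsf T}$ of norm at most one, and let $0<\delta\le1$. Consider

$$
C=C^0+\delta W_0,\qquad M_o=M_o^0+\frac{\delta}{\sqrt2}\,(W_o+W_o^{\mathsf T}), \tag{3.2}
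$$

where all entries of $W_0,\dots,W_p$ are independent standard Gaussians. Since $\|R\|_F^2\le m/(2\alpha)$, summing entrywise second moments gives

$$
\mathbb E\|LY\|_F^2\lesssim\|Y\|_F^2 \tag{3.3}
$$

for every deterministic bounded operator $Y$ with values in $\mathbb R^n$.

A lower bound also requires that the inputs excite enough states. We measure this by the least singular value of a block Krylov matrix:

$$
\gamma_r=\min\Big\{\Big\|\sum_{0\le i<2r/m}\phi_i(\Psi)Bq_i\Big\|:\ \sum_i\|q_i\|^2=1\Big\}\le1.
$$

When $\gamma_r>0$, put

$$
\Delta=\log\frac r{\gamma_r\delta},\qquad E=(r\Delta\log r)^{1/3}.
$$

The following is our main result.

**Theorem 3.3.** *Assume (2.4) and (3.2). Suppose that $r\ge r_0$, $\gamma_r>0$ and $\Delta\log r\le\sqrt r/64$. Then, with probability at least $1-4e^{-r}$,*

$$
\rho^{\,\tau(r)+cE}\le e_r\le\rho^{\,\tau(r)-cE}. \tag{3.4}
$$

*The same statement holds for purely quadratic outputs, that is, with $C=0$ and only the $M_o$ given by (3.2).*

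If $\gamma_r\delta$ is bounded below by a fixed negative power of $r$, then $E$ has order $r^{1/3}\log^{2/3}r$. More generally, (3.4) determines both terms of (1.2) whenever $\Delta=o(\sqrt r/\log r)$. The lower bound covers all stable reduced models, including those with complex or repeated poles and those not obtained by projection.

The proof rests on the invertibility of two nearly square sections of $X$, one tall and one wide. When $C=0$, we delete the linear rows throughout.

**Proposition 3.4.** *Under the hypotheses of Theorem 3.3, let $\ell_+=\lceil(r+1)/m\rceil$ and $\ell_-=\lfloor r/m\rfloor$. There are integers $s_\pm=\sqrt{2r/(mp)}+O(E)$ such that the following hold together with probability at least $1-3e^{-r}$.*

1. *Every entry of $X$ with row level $d$ and column level $i$ is $O(\sqrt r\,(1+d)(1+i))$.*
2. *$X[s_+,\ell_+]$ has a left inverse of norm at most $e^{O(E)}$.*
3. *$X[s_-,\ell_-]$ has a right inverse of norm at most $e^{O(E)}$.*

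These sections resemble stacks of Gaussian Hankel matrices. For independent centered blocks of equal height, the singular values of such stacks are located in [11]. Here the mean is arbitrary, the heights vary, the blocks are Toeplitz-plus-Hankel, and the symmetry of $M_o$ couples different blocks. We give a direct proof in Appendices A and B.

*Proof of Theorem 3.3.* The hypotheses imply $\log r\le\Delta\le E\le\sqrt r/4$. Powers of $r$ can therefore be absorbed into $e^{O(E)}$. Also, $s_\pm+\ell_\pm=\tau(r)+O(E)$. We work on the event of Proposition 3.4.

*Upper bound.* Partition $X$ into four blocks with $X_{11}=X[s_-,\ell_-]$, and let $Y$ be the right inverse from part 3. The operator

$$
D_1\begin{bmatrix}X_{11}\\X_{21}\end{bmatrix}\begin{bmatrix}I&YX_{12}\end{bmatrix}D
$$

has rank at most $m\ell_-\le r$. It differs from $D_1XD$ only in the last block, where the difference is $D_1(X_{22}-X_{21}YX_{12})D$. Here the diagonal factors are restricted to the relevant indices. Part 1 and summation of geometric series give

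$$
\|D_1X_{21}\|_F\le r^{O(1)}\rho^{s_-},\quad \|X_{12}D\|_F\le r^{O(1)}\rho^{\ell_-},\quad \|D_1X_{22}D\|_F\le r^{O(1)}\rho^{s_-+\ell_-}.
$$

Hence $\sigma_{r+1}(D_1XD)\le e^{O(E)}\rho^{s_-+\ell_-}$. Lemma 2.3 and the first inequality in (2.3) give the upper bound.

*Lower bound.* Passing to a submatrix cannot increase a singular value, and $m\ell_+\ge r+1$. Part 2 and Lemma 2.3 therefore give

$$
\sigma_{r+1}(H)\ge e^{-O(E)}\rho^{s_++\ell_+}. \tag{3.5}
$$

Take $N=r^2$ in (2.3). By (2.4), $\|F\|$ is bounded by a constant less than one. By (3.3) and Markov's inequality,

$$
\sum_{k\ge r^2}\|LF^kR\|_F^2\lesssim e^r\|F\|^{2r^2}
$$

outside an event of probability at most $e^{-r}$. The right side of (3.5) is at least $e^{-O(r)}$. For $r\ge r_0$ the tail is thus at most $\sigma_{r+1}(H)^2/2$. It follows that $e_r\ge\sigma_{r+1}(H)/(\sqrt2\,r)$, which proves the lower bound. $\square$

## 4. Optimal poles versus prescribed poles

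### 4.1. A one-step interpolant

For $\ell\ge1$, let $z_j=\beta\operatorname{dn}\big((2j-1)K/(2\ell)\big)$, $j=1,\dots,\ell$, be the Zolotarev points. Define a stable model of order $m\ell$ by

$$
\begin{gathered}
\widetilde A=-\operatorname{diag}(z_j)\otimes I_m,\qquad \widetilde B=\mathbf 1_\ell\otimes I_m,\qquad \widetilde C=C\widetilde V,\qquad \widetilde M_o=\widetilde V^{\mathsf T}M_o\widetilde V,\\
\widetilde V=\big[(z_1I-A)^{-1}B\ \cdots\ (z_\ell I-A)^{-1}B\big]\Big(\big[\tfrac1{z_i+z_j}\big]_{i,j}^{-1}\otimes I_m\Big).
\end{gathered} \tag{4.1}
$$

Here $\widetilde V=R\widetilde R^*(\widetilde R\widetilde R^*)^{-1}$, so (4.1) is an instance of (2.2). It is the LQO analogue of fixed-pole, or pseudo-optimal, linear reduction [23].

Since $\widetilde V(z_jI-\widetilde A)^{-1}\widetilde B=(z_jI-A)^{-1}B$, the model interpolates the linear transfer function at every $z_j$ and the quadratic one at every $(z_i,z_j)$. It thus satisfies the Lagrange conditions of [17], without enforcing the mixed-multipoint conditions.

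**Lemma 4.1.** *For (4.1), the projector $Q$ of Lemma 2.1 satisfies*

$$
\|RQ\|_F\le\frac{2\rho^\ell}{1-\rho^{2\ell}}\,\|R\|_F.
$$

*Proof.* Let $\Theta(z)=\prod_j(z-z_j)/(z+z_j)$. The kernel of $\widetilde R$ consists of the functions whose Laplace transforms vanish at all $z_j$. Multiplication of transforms by $\Theta$ is an isometry onto this kernel. Hence $\|RQ\|_F=\|\Theta(-A)R\|_F$.

The $z_j$ are the zeros of $\phi_\ell\circ\psi$. This function has modulus at least $(\rho^{-\ell}-\rho^\ell)/\sqrt2$ on the imaginary axis and at most $\sqrt2$ on $[\alpha,\beta]$. The maximum principle for $\Theta/(\phi_\ell\circ\psi)$ gives $|\Theta|\le2\rho^\ell/(1-\rho^{2\ell})$ on $[\alpha,\beta]$. $\square$

### 4.2. The number of states saved by optimization

**Corollary 4.2.** *Under the hypotheses of Theorem 3.3, and for a suitable constant $c$, each of the following holds with probability at least $1-c/r$.*

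1. *For a given $\ell$ with $m\ell\ge r+\sqrt{2mr/p}+cE$, the interpolant (4.1) has error smaller than $e_r$.*
2. *For a given stable pair $(\widetilde A,\widetilde B)$ of order $r'\le r+\sqrt{2mr/p}-cE$, chosen independently of the perturbation, every choice of $\widetilde C,\widetilde M_o$ has error larger than $e_r$.*

*Proof.* Note that $r+\sqrt{2mr/p}=m\tau(r)$. By Lemmas 2.1 and 4.1 and by (3.3), the expected squared error of (4.1) is $O(\rho^{2\ell})$. Its error is thus at most $\sqrt r\rho^\ell$ with probability $1-O(1/r)$. Comparison with (3.4) proves part 1.

For part 2, Lemma 2.3 and the definition of $\gamma_r$ give $\sigma_j(R)\gtrsim\gamma_r\rho^{j/m}$ for $j\le2r$. For $r\ge r_0$ we have $r'+1\le2r$. We can therefore choose unit vectors $u_1$ and $u_2$, with $u_2\in\ker\widetilde R$, such that

$$
\|Ru_1\|\gtrsim\gamma_r,\qquad \|Ru_2\|\gtrsim\gamma_r\rho^{r'/m}.
$$

These vectors do not depend on the perturbation. By Lemma 2.1, every model with the given pair has error at least $|(Ru_1)^{\mathsf T}M_1Ru_2|$. The variable inside the modulus is Gaussian with standard deviation $\gtrsim\delta\gamma_r^2\rho^{r'/m}$. Its modulus is therefore at least $e^{-2\Delta}\rho^{r'/m}$ with probability $1-O(1/r)$. Since $\Delta\le E$, comparison with (3.4) finishes the proof. $\square$

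When $E=o(\sqrt r)$, the global optimum of order $r$ is thus worth $(1+o(1))\sqrt{2mr/p}$ additional states in (4.1). No pair fixed independently of the perturbation does better than the Zolotarev pair, to this order of accuracy.

## 5. Example: a diffusion–reaction chain

Let $m=1$ and $B=\mathbf e_1$. Let $A$ be tridiagonal, with diagonal entries $-(\alpha+\beta)/2$ and off-diagonal entries $(\beta-\alpha)/4$. We claim that

$$
\gamma_r\gtrsim r^{-3}\qquad\text{whenever } n\ge cr^2.
$$

The eigenvalues of $-A$ are $\lambda(\vartheta_j)$, where $\lambda(\vartheta)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}2\cos\vartheta$ and $\vartheta_j=j\pi/(n+1)$. The eigenvector expansion gives

$$
\|q(\Psi)B\|^2=\frac2{n+1}\sum_{j=1}^n\sin^2\vartheta_j\;q\big(\psi(\lambda(\vartheta_j))\big)^2.
$$

A unit polynomial $q\in\mathcal P_{2r}$ has maximum modulus at least one on $[-1,1]$. By Markov's inequality for polynomials, $|q|\ge1/2$ on an interval of length $\gtrsim r^{-2}$. The map $\psi\circ\lambda$ is a Lipschitz bijection from $[0,\pi]$ onto $[-1,1]$. Hence the corresponding $\vartheta$-interval also has length $\gtrsim r^{-2}$. Its middle half contains $\gtrsim nr^{-2}$ nodes, at each of which $\sin\vartheta_j\gtrsim r^{-2}$. This proves the claim. A direct sum of $m$ such chains satisfies the same bound with $m$ inputs.

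Now take $m=p=1$, $C=0$ and $M_1^0=I$. Without perturbation, Remark 3.2 gives the doubled exponent in geometric mean. Perturb $M_1^0$ as in (3.2), with, say, $\delta=r^{-10}$. For large $r$ and $n\ge cr^2$, Theorem 3.3 then gives

$$
e_r=\rho^{\,r+\sqrt{2r}+O(r^{1/3}\log^{2/3}r)}
$$

with probability at least $1-4e^{-r}$.

## 6. Conclusion

We have determined the first two terms in the exponent of the optimal $\mathcal H_2$ error for symmetric, quantitatively controllable systems with randomly perturbed quadratic outputs. Interpolation with prescribed poles supplies the first term. Optimization of the reduced state equation supplies the second, which grows only like $\sqrt r$.

The results are asymptotic for a fixed spectral interval. We have not tracked the constants, and they concern the global optimum, which LQO-IRKA is not guaranteed to find. The true size of the remainder in (3.4), and the corresponding laws for nonsymmetric dynamics or for sparse output matrices, are not settled here.

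## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *Let $f\in\mathcal P_k$, and let $g$ be a scalar or vector polynomial with $\deg(fg)<N$. Then $\|fg\|\ge(24N^2)^{-k}\|f\|\,\|g\|$.*

*Proof.* Let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]$, and let $v$ be a complex vector polynomial of degree less than $N$. Markov's inequality $\|v'\|_\infty\le N^2\|v\|_\infty$ shows that $|v|\ge\|v\|_\infty/2$ on an interval of length $1/(2N^2)$.

For any $z\in\mathbb C$, this interval contains a point $x$ with $|x-z|\ge(1+|z|)/(12N^2)$. To see this, treat $|z|\le2$ and $|z|>2$ separately. Hence

$$
\|(x-z)v\|_\infty\ge\frac{1+|z|}{24N^2}\|v\|_\infty.
$$

Applying this to each linear factor of $f$ gives $\|fg\|_\infty\ge(24N^2)^{1-k}\|f\|_\infty\|g\|_\infty$. Finally, use $\|v\|\le\|v\|_\infty\le\sqrt{2N}\|v\|$. $\square$

The next lemma uses the familiar combination of nets and small-ball probabilities [19]. We adapt each net to the covariance of the image vector. Its size is controlled by a determinant estimate modeled on the capacity inequality for doubly stochastic operators [10].

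**Lemma A.2.** *Let $Y$ be an $N_1\times N_2$ matrix with jointly Gaussian entries and arbitrary mean. Let $N\ge\max(N_1,N_2,2)$, $t=e^{-T}\le1/N$, $0<\varepsilon<1$ and $\Lambda\ge1$. Suppose that $w(y,q)=y^{\mathsf T}\Sigma(q)y$, with $\Sigma(q)$ symmetric, is a quadratic form in each argument, and that*

$$
0\le w(y,q)\le N\|y\|^2\|q\|^2,\qquad w(y,q)\le\operatorname{Var}(y^{\mathsf T}Yq).
$$

*Assume the following for some numbers $h,d\ge0$ and $a\ge1$.*

* *(i) There are a subspace $\mathcal Q$ of codimension at most $h$ and a matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le ah$ such that $\operatorname{tr}\Sigma(q)\ge a\|q\|^2$ on $\mathcal Q$, and $\sum_i\Sigma(q_i)\preceq(1-\varepsilon)aI+\Gamma$ for orthonormal bases $(q_i)$ of $\mathcal Q$.*
* *(ii) The unit sphere can be split into at most $e^{hT}$ cells, within each of which $\|\Sigma(q)-\Sigma(q')\|\le t^2$.*
* *(iii) For every unit vector $q$, at least $d$ eigenvalues of $\Sigma(q)$ are at least $t$.*

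*Then*

$$
\mathbb P\Big(\min_{\|q\|=1}\|Yq\|\le t,\ \|Y\|\le\Lambda\Big)\le(16N\Lambda)^N\exp\big(4hT-\tfrac12\varepsilon dT\big).
$$

*Proof.* Fix a cell and a point $q_0$ in it. Put

$$
Z=(I+t^{-2}\Sigma(q_0))^{-1},\qquad \mathcal D=-\log\det Z.
$$

By (iii), $\mathcal D\ge dT$. The eigenvalues $z_l$ of $Z$ lie in $[t^4,1]$. Let $y_l$ be corresponding orthonormal eigenvectors. Define a symmetric matrix $\Omega$ by

$$
q^{\mathsf T}\Omega q=\operatorname{tr}(Z\Sigma(q))+t^2\|q\|^2.
$$

Then $t^2I\preceq\Omega\preceq2N^2I$. In the cell we have $\Sigma(q)\preceq t^2Z^{-1}$, and therefore $q^{\mathsf T}\Omega q\le(N+1)t^2$.

*The determinant of $\Omega$.* Take an orthonormal basis $(q_i)$ of $\mathcal Q$ that diagonalizes the compression of $\Omega$ to $\mathcal Q$. Put $w_{il}=w(y_l,q_i)$ and $a_i=\sum_lw_{il}\ge a\ge1$. Concavity of the logarithm and $\log z_l\le0$ give

$$
\log(q_i^{\mathsf T}\Omega q_i)\ge\log\sum_lw_{il}z_l\ge\log a_i+\sum_l\frac{w_{il}}{a_i}\log z_l\ge\sum_l\frac{w_{il}}a\log z_l.
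$$

By (i), $\sum_iw_{il}\le(1-\varepsilon)a+y_l^{\mathsf T}\Gamma y_l$. Summing over $i$ shows that the compression has log determinant at least $-(1-\varepsilon)\mathcal D-4hT$. Its Schur complement in $\Omega$ has dimension at most $h$ and is bounded below by $t^2I$. Thus

$$
(\det\Omega)^{-1/2}\le\exp\big(\tfrac12(1-\varepsilon)\mathcal D+3hT\big). \tag{A.1}
$$

*The net.* Choose a maximal $(t/\Lambda)$-separated subset of the cell. The open balls of radius $t/(2\Lambda)$ about its points are disjoint. They lie in the ellipsoid $\{q^{\mathsf T}\Omega q\le(2Nt)^2\}$. By comparison of volumes, the subset has at most $(4N\Lambda)^N(\det\Omega)^{-1/2}$ points.

If $\|Y\|\le\Lambda$ and $\|Yq\|\le t$ somewhere in the cell, then $\|Yq\|\le2t$ at one of these points.

*The small-ball bound.* For $q$ in the cell,

$$
I+t^{-2}\operatorname{Cov}(Yq)\succeq I+t^{-2}\Sigma(q)\succeq\tfrac12Z^{-1}.
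$$

Whatever the mean of $Y$, the Gaussian integral gives

$$
\mathbb P(\|Yq\|\le2t)\le e^2\,\mathbb E\,e^{-\|Yq\|^2/(2t^2)}\le e^2\det\big(I+t^{-2}\operatorname{Cov}(Yq)\big)^{-1/2}\le e^22^{N/2}e^{-\mathcal D/2}.
$$

Multiply by the size of the net, use (A.1) and $\mathcal D\ge dT$, and sum over the cells. $\square$

## Appendix B. Proof of Proposition 3.4

**Parameters.** Put

$$
\varepsilon=E/\sqrt r\le\tfrac14,\qquad T=c_1E,\qquad t=e^{-T},\qquad k_0=\Big\lfloor\frac T{7\log r}\Big\rfloor.
$$

The constant $c_1\ge1$ is fixed at the end, and $r_0$ is chosen after it. Until then, implicit constants do not depend on $c_1$. Let $s_+$ be the smallest and $s_-$ the largest positive integer such that

$$
(1-\varepsilon)\tfrac12mp\,s_+^2\ge m\ell_+,\qquad \tfrac12mp\,s_-^2\le(1-\varepsilon)\,m(\ell_--2s_-). \tag{B.1}
$$

Then $s_\pm\asymp\sqrt r$ and $s_\pm=\sqrt{2r/(mp)}+O(E)$.

Below, $(s,\ell)$ denotes either pair. For $r\ge r_0$, the matrix $X[s,\ell]$ has at most $N=2r$ rows and columns, and

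$$
\ell+s\le2r/m,\qquad 1\le k_0\le s/8,\qquad t\le1/N.
$$

Lemma A.1 and $96r^2\le r^3$ give

$$
\|fg\|^2\ge r^{-6k_0}\|f\|^2\|g\|^2\ge rt\,\|f\|^2\|g\|^2\qquad\big(f\in\mathcal P_{k_0},\ \deg(fg)<2r\big). \tag{B.2}
$$

**The entries.** By (2.5), each entry of $X$ is Gaussian with mean and variance $O(1)$. There are $O(1+d)$ entries with row level $d$ and column level $i$. Gaussian tail bounds and a union bound prove part 1, with failure probability at most $e^{-r}$. On this event $\|X[s,\ell]\|\le r^{O(1)}$.

**The covariance.** Group the rows of $X[s,\ell]$ into blocks $\nu$ within which only $k$ varies. A linear block is $\nu=o$, and a quadratic block is $\nu=(o,j,a)$. A vector $y$ indexed by the rows is then a family of polynomials $y_\nu=\sum_ky_{\nu,k}\phi_k$, with $y_o\in\mathcal P_s$ and $y_{(o,j,a)}\in\mathcal P_{s-j}$.

For $q\in\mathcal P_\ell^m$, define matrices acting on $\mathcal P^m_{\ell+s}$ by

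$$
\Phi_o=\sum_{j,a}(\phi_j\mathbf e_a)\,(y_{(o,j,a)}q)^{\mathsf T},
$$

where the polynomials are read as coefficient vectors. Then

$$
y^{\mathsf T}X[s,\ell]q=\sum_o\mathbf e_o^{\mathsf T}CV(y_oq)+\sum_o\operatorname{tr}(M_oV\Phi_oV^{\mathsf T}).
$$

By (3.2), the variance of this expression is

$$
\delta^2\sum_o\|V(y_oq)\|^2+\tfrac12\delta^2\sum_o\|V(\Phi_o+\Phi_o^{\mathsf T})V^{\mathsf T}\|_F^2.
$$

On $\mathcal P^m_{\ell+s}$ the map $V$ is bounded below by $\sqrt2\gamma_r/(1+\beta)$. The variance is thus at least $\omega^2w(y,q)$ for some $\omega\le1$ with $\omega\asymp\delta\gamma_r^2$, where

$$
w(y,q)=\sum_o\|y_oq\|^2+\tfrac12\sum_o\|\Phi_o+\Phi_o^{\mathsf T}\|_F^2=\sum_\nu\|y_\nu q\|^2+\sum_o\operatorname{tr}(\Phi_o^2). \tag{B.3}
$$

Moreover, $0\le w\le2\sum_\nu\|y_\nu q\|^2\le4s\|y\|^2\|q\|^2$, and $4s\le N$.

Let $\mathcal Q$ be spanned by the $\phi_i\mathbf e_b$ with $2s\le i<\ell$. For $q\in\mathcal Q$, each $y_\nu q$ is orthogonal to $\mathcal P_s^m$, so $\Phi_o^2=0$. Therefore

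$$
w(y,q)=\int\Big(\sum_\nu y_\nu^2\Big)|q|^2\qquad(q\in\mathcal Q). \tag{B.4}
$$

**Row and column sums.** For $i\ge1$ we have $\phi_i^2=1+\cos2i\theta$, and each $y_\nu^2$ has degree less than $2s$. Summing (B.4) over an orthonormal basis $(q_i)$ of $\mathcal Q$ gives

$$
\sum_iw(y,q_i)=m(\ell-2s)\|y\|^2. \tag{B.5}
$$

For the rows we use Fejér's identity

$$
\sum_{j=0}^{s-1}\ \sum_{k=0}^{s-j-1}\phi_k(\cos\theta)^2=\frac{s^2}2+\frac{\sin^2s\theta}{2\sin^2\theta}.
$$

Summing (B.4) over an orthonormal basis $(y^{(l)})$ of the row space gives

$$
\sum_lw(y^{(l)},q)=\tfrac12mp\,s^2\|q\|^2+\int\kappa|q|^2\qquad(q\in\mathcal Q). \tag{B.6}
$$

Here $\kappa\ge0$ collects the Fejér kernels and the contribution of the linear rows, if present. By (2.6), $\int\kappa=O(s)$.

**The tall section.** Take $(s,\ell)=(s_+,\ell_+)$ and $Y=\omega^{-1}X[s,\ell]$. We verify the hypotheses of Lemma A.2 with

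$$
h=O(\sqrt r),\qquad d\gtrsim\sqrt r\,k_0. \tag{B.7}
$$

(i) The subspace $\mathcal Q$ has codimension $2ms$. Take $a=mps^2/2$ and $\Gamma=0$. The required inequalities follow from (B.6), (B.5) and (B.1).

(ii) In the last expression of (B.3), the first sum depends on $q$ only through the numbers $\int|q|^2\cos i\theta$ with $i<2s$. The second sum depends only on the coefficients of $q$ of degree less than $2s$. For unit $q$, these $O(s)$ parameters lie in $[-1,1]$. The entries of $\Sigma(q)$ are polynomials of degree at most two in them, with bounded coefficients.

A grid of mesh $t^2r^{-O(1)}$ in these parameters therefore gives admissible cells. Their number is $(r^{O(1)}t^{-2})^{O(s)}$. Since $T\ge\log r$, this is at most $e^{hT}$ with $h=O(s)$.

(iii) Fix a unit vector $q$. The subspace of $\mathcal P^m_{\lfloor s/2\rfloor}$ orthogonal to $q\mathcal P_{k_0}$ has dimension at least $s/4$. Let $(u_b)$ be an orthonormal basis of it. For arbitrary $f_b\in\mathcal P_{k_0}$, set

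$$
y_{(1,j,a)}=\sum_b\langle u_b,\phi_j\mathbf e_a\rangle f_b,
$$

and set all other blocks to zero. This is admissible, because nonzero blocks have $j<s/2$ and hence $k_0\le s-j$.

We have $\|y\|^2=\sum_b\|f_b\|^2$ and $\Phi_1=\sum_bu_b(f_bq)^{\mathsf T}$, so that $\Phi_1^2=0$. By (B.2),

$$
w(y,q)=\sum_b\|f_bq\|^2\ge t\|y\|^2.
$$

These vectors $y$ form a space of dimension at least $sk_0/4$, which proves (iii).

**The wide section.** Take $(s,\ell)=(s_-,\ell_-)$, and let $Y$ be the transpose of the restriction of $\omega^{-1}X[s,\ell]$ to $\mathcal Q$. The roles of $y$ and $q$ in Lemma A.2 are now exchanged, and $w$ is given by (B.4). We again verify the hypotheses with (B.7).

(i) Use the whole row space as the distinguished subspace. Take $a=m(\ell-2s)=\dim\mathcal Q$, and let $\Gamma$ represent the form $\int\kappa|q|^2$ on $\mathcal Q$. Since $\phi_i^2\le2$, we have $\operatorname{tr}\Gamma\le2a\int\kappa=O(as)$. The required inequalities follow from (B.5), (B.6) and (B.1).

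(ii) The form (B.4) depends linearly on the $2s-1$ Chebyshev coefficients of $\sum_\nu y_\nu^2$. These are bounded for unit $y$, so the same grid argument applies.

(iii) Fix a unit vector $y$. There are at most $r$ blocks, so some block has $\|y_\nu\|^2\ge1/r$. Put $J=\lfloor\ell/(4s)\rfloor-1\gtrsim\sqrt r$, and consider

$$
q=\mathbf e_1\sum_{b=1}^Jf_b\,\phi_{4sb},\qquad f_b\in\mathcal P_{k_0}.
$$

These polynomials belong to $\mathcal Q$. For any $g_b\in\mathcal P_{2s}$ we have

$$
\Big\|\sum_bg_b\phi_{4sb}\Big\|^2=\sum_b\|g_b\|^2.
$$

Indeed, $\phi_{4sb}\phi_{4sb'}=\cos4s(b-b')\theta+\cos4s(b+b')\theta$, while $g_bg_{b'}$ has degree less than $4s$. Apply this identity with $g_b=f_b$ and with $g_b=y_\nu f_b$. By (B.2),

$$
w(y,q)\ge\|y_\nu q\|^2=\sum_b\|y_\nu f_b\|^2\ge t\|q\|^2.
$$

These polynomials $q$ form a space of dimension $Jk_0$, which proves (iii).

**Completion of the proof.** On the event of part 1, both matrices $Y$ have norm at most $\Lambda=r^{O(1)}/\omega$, and $\log\Lambda=O(\Delta)$. By (B.7), $E\le\sqrt r$ and $E^3=r\Delta\log r$,

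$$
N\log(16N\Lambda)=O(r\Delta),\qquad hT=O(c_1r),\qquad \varepsilon dT\gtrsim\frac{ET^2}{\log r}=c_1^2\,r\Delta.
$$

Fix $c_1$ so large that the bound in Lemma A.2 is at most $e^{-r}$ in both cases. Outside a total exceptional probability of $3e^{-r}$, part 1 holds, and

$$
\|X[s_+,\ell_+]q\|\ge\omega t\|q\|,\qquad \|X[s_-,\ell_-]^{\mathsf T}y\|\ge\omega t\|y\|
$$

for all $q$ and $y$. Since $(\omega t)^{-1}=e^{O(E)}$, parts 2 and 3 follow. $\square$

## References

[1] V. M. Adamjan, D. Z. Arov, and M. G. Kreĭn, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb., 15 (1971), pp. 31–73.

[2] L. Baratchart, S. Chevillard, and T. Qian, *Minimax principle and lower bounds in $H^2$-rational approximation*, J. Approx. Theory, 206 (2016), pp. 17–47.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.

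[4] P. Benner, P. Goyal, and I. Pontes Duff, *Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs*, IEEE Trans. Automat. Control, 67 (2022), pp. 886–893.

[5] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

[6] V. D. Erokhin, *Best linear approximations of functions analytically continuable from a given continuum into a given region*, Russian Math. Surveys, 23 (1968), pp. 93–135.

[7] H. Faßbender, S. Gugercin, and T. Peters, *Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions*, arXiv:2607.19507, 2026.

[8] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

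[9] S. Gugercin, A. C. Antoulas, and C. Beattie, *$\mathcal H_2$ model reduction for large-scale linear dynamical systems*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 609–638.

[10] L. Gurvits, *Classical complexity and quantum entanglement*, J. Comput. System Sci., 69 (2004), pp. 448–484.

[11] P. Loubaton, *On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices*, arXiv:1405.2006, 2014.

[12] L. Meier and D. Luenberger, *Approximation of linear constant systems*, IEEE Trans. Automat. Control, 12 (1967), pp. 585–588.

[13] O. G. Parfenov, *Estimates of the singular numbers of the Carleson imbedding operator*, Math. USSR-Sb., 59 (1988), pp. 497–514.

[14] V. A. Prokhorov, *Rational approximation of analytic functions*, Russian Acad. Sci. Sb. Math., 78 (1994), pp. 139–164.

[15] V. A. Prokhorov, *Hadamard-type asymptotics for products of best rational approximation errors*, arXiv:2604.03854, 2026.

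[16] E. A. Rakhmanov, *Gonchar–Stahl's $\rho^2$-theorem and associated directions in the theory of rational approximation of analytic functions*, arXiv:1503.06620, 2015.

[17] S. Reiter, I. V. Gosea, I. Pontes Duff, and S. Gugercin, *$\mathcal H_2$-optimal model reduction of linear quadratic-output systems by multivariate rational interpolation*, arXiv preprint, May 2025.

[18] S. Reiter, I. Pontes Duff, I. V. Gosea, and S. Gugercin, *$H_2$ optimal model reduction of linear systems with multiple quadratic outputs*, IEEE Trans. Automat. Control, 71 (2026), pp. 3168–3183.

[19] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math., 62 (2009), pp. 1707–1739.

[20] A. Townsend and H. Wilber, *On the singular values of matrices with high displacement rank*, Linear Algebra Appl., 548 (2018), pp. 19–41.

[21] R. Van Beeumen, K. Van Nimmen, G. Lombaert, and K. Meerbergen, *Model reduction for dynamical systems with quadratic output*, Internat. J. Numer. Methods Engrg., 91 (2012), pp. 229–248.

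[22] X. Wang and C. Liu, *Riemannian optimal reduction for linear systems with quadratic outputs*, arXiv:2605.09035, 2026.

[23] T. Wolf, *$\mathcal H_2$ Pseudo-Optimal Model Order Reduction*, Dissertation, Technische Universität München, 2014.
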